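\documentclass[11pt, reqno]{amsart}

\usepackage[letterpaper, hmarginratio=1:1]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\eps{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\pf}{\operatorname{Pf}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\iu}{\mathrm{i}}

\title[A short proof of the CLT for complex eigenvalues]{A short proof of the central limit theorem for the complex eigenvalues of real Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the central limit theorem of Goel, Lopatto, and Xie for the number of eigenvalues of a normalized real Ginibre matrix in a Lipschitz domain whose closure lies in the open upper half of the unit disk. The only input from random matrix theory is the Pfaffian formula for the correlation functions.
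\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main Result}
The purpose of this note is to simplify the proof of a central limit theorem (CLT), due to Goel, Lopatto, and Xie \cite{GLX}, for the number of eigenvalues of a real Gaussian matrix in a region away from the real axis and the edge of the spectrum. We show that the probability generating function of this number has no zeros in a fixed disk around $1$. Once the variance is known, this forces the fluctuations to be Gaussian.

Two definitions are needed for the statement.

\begin{definition}
The \emph{real Ginibre matrix} (GinOE) of dimension $N$ is the $N\times N$ matrix $G_N$ with independent standard real Gaussian entries. Its normalization is $W_N=N^{-1/2}G_N$.
\end{definition}

The spectrum of $W_N$ is symmetric about the real axis and asymptotically fills the unit disk, so we work in $\mathbb D^+=\{z\in\C: |z|<1,\ \Im z>0\}$.

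\begin{definition}
A domain (a non-empty connected open set) $A\subset \C$ is \emph{admissible} if its closure is contained in $\mathbb D^+$.
\end{definition}

A domain is \emph{Lipschitz} if near each boundary point it coincides, after a rotation, with the region above the graph of a Lipschitz function. In that case $\ell(\partial A)$ stands for the length of the boundary. Let $Y_N$ be the number of eigenvalues of $W_N$ in $A$, and set
\begin{equation*}
X_A=Y_N-\E[Y_N].
\end{equation*}

\begin{theorem}[\cite{GLX}]\label{t:main}
If $A$ is an admissible Lipschitz domain, then as $N\to\infty$,
\begin{equation*}
\frac{X_A}{N^{1/4}}\longrightarrow \mathcal N\bigg(0,\frac{\ell(\partial A)}{2\pi^{3/2}}\bigg)
\end{equation*}
in distribution, where $\mathcal N(0,c)$ is the centered Gaussian law of variance $c$.
\end{theorem}

Here $N$ runs through both even and odd integers.

\subsection{Background}
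For complex Gaussian matrices the eigenvalues are determinantal with a Hermitian kernel, and a CLT for the counting function holds as soon as the variance diverges \cite{CL,Sos00}. In that setting all zeros of the generating function are real; see \cite{FL}. These results do not apply to the GinOE, whose correlation functions are Pfaffians. CLTs for certain other Pfaffian processes can be found in \cite{Kar,WX}.

The only earlier proof of Theorem~\ref{t:main} that we know is the one in \cite{GLX}. It obtains the variance from computations of Kopel \cite{Kop} and an integral formula of Lin \cite{Lin}. It then approximates the Pfaffians by determinants and uses Soshnikov's combinatorial identities to express the cumulants through $k$-fold cyclic integrals of the kernel. Finally, it evaluates these oscillatory integrals for every $k$, accurately enough to see that their leading terms cancel. More recently, Byun and Lee \cite{BL} found the asymptotics of all cumulants for centered disks in even dimension. Cipolloni, Erd\H{o}s, and Kolupaiev \cite{CEK} found the asymptotic variance for a class of complex i.i.d.\ matrices and $C^2$ bulk domains, and indicated an extension to real entries. Neither result contains Theorem~\ref{t:main}.

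The idea of deducing a CLT from a zero-free region appears in the work of Iagolnitzer and Souillard \cite{IS}. For variables in $\{0,\dots,N\}$ whose generating functions do not vanish near $1$, Lebowitz, Pittel, Ruelle, and Speer \cite{LPRS} proved a CLT when the standard deviation grows faster than $N^{1/3}$. This misses our case, where it is of order $N^{1/4}$, but Michelen and Sahasrabudhe lowered the threshold to any power of $N$ \cite{MS1} and then to $\log N$ \cite{MS2}. Lemma~\ref{l:clt} below is an easy special case of their results. We prove it directly, by an argument that amounts to the quartic case of Marcinkiewicz's theorem \cite{Mar}. That theorem was applied to determinantal processes by Soshnikov \cite{Sos02}, and a quantitative version based on zero-free disks was applied to $\alpha$-determinantal processes in \cite{DGTT}.

Our contribution is the observation that this method applies to the GinOE, where the zero-free disk follows from a bound on the row sums of a matrix. As a result, only the modulus of the kernel has to be estimated, and no correlation function beyond the second has to be evaluated asymptotically.

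\subsection{Outline}
Section~\ref{s:prelim} recalls the Pfaffian formula and states two elementary lemmas, which are proved in Section~\ref{s:technical}. Section~\ref{s:proof} finds the variance and the zero-free disk, and deduces Theorem~\ref{t:main}. Apart from the Pfaffian formula, the proof uses only textbook facts. Remark~\ref{r:rough} shows that if $X_A$ is normalized by its standard deviation, the same argument covers every Borel set of positive area whose closure lies in $\mathbb D^+$.

\section{Preliminary Results}\label{s:prelim}

We assume throughout that $N\ge2$. We write $dz$ for Lebesgue measure on $\C$ and $|E|$ for the area of a set $E$. Let $\rho_k$ be the $k$-point correlation function of the eigenvalues of $G_N$ in the open upper half plane. Since $Y_N$ counts the eigenvalues of $G_N$ in
\begin{equation*}
B=\sqrt N A,
\end{equation*}
the definition of the correlation functions gives
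\begin{equation}\label{factorial}
\E\big[Y_N(Y_N-1)\cdots(Y_N-k+1)\big]=\int_{B^k}\rho_k(z_1,\dots,z_k)\,dz_1\cdots dz_k .
\end{equation}

The following formula is due to Forrester and Nagao \cite{FN} and Borodin and Sinclair \cite{BS} for even $N$. For odd $N$, see Sommers and Wieczorek \cite{SW}, and also \cite{FM,Sin}.

\begin{lemma}\label{l:pf}
For $u,v\in\C\setminus\R$, set\footnote{The upper limit $N-2$ follows \cite[(54), (65)]{SW}. The sum is written with upper limit $N-1$ in \cite{GLX}; Lemma~\ref{l:kernel} holds with either choice.}
\begin{equation*}
S(u,v)=\frac{\iu(\bar v-u)}{\sqrt{2\pi}}\,\omega(u)\,\omega(\bar v)\sum_{j=0}^{N-2}\frac{(u\bar v)^j}{j!},
\qquad
\omega(u)=e^{-u^2/2}\sqrt{\erfc\big(\sqrt2\,|\Im u|\big)},
\end{equation*}
where $\erfc(x)=2\pi^{-1/2}\int_x^\infty e^{-t^2}\,dt$. Then for all $k\ge1$ and all $z_1,\dots,z_k$ in the open upper half plane,
\begin{equation}\label{pfcorr}
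\rho_k(z_1,\dots,z_k)=\pf\big(K(z_i,z_j)\big)_{i,j=1}^k,
\qquad
K(z,w)=\begin{pmatrix}-\iu S(z,\bar w)&S(z,w)\\ -S(w,z)&\iu S(\bar z,w)\end{pmatrix}.
\end{equation}
In particular, this Pfaffian vanishes identically when $2k>N$.
\end{lemma}

Since $\overline{S(u,v)}=S(v,u)=-S(\bar u,\bar v)$, the first two cases of \eqref{pfcorr} read
\begin{equation}\label{rho12}
\rho_1(z)=S(z,z),\qquad \rho_2(z,w)-\rho_1(z)\rho_1(w)=|S(z,\bar w)|^2-|S(z,w)|^2 .
\end{equation}

We use two standard identities for a skew-symmetric $2n\times2n$ matrix $M$, viewed as an $n\times n$ array of $2\times2$ blocks:
\begin{equation}\label{minors}
\pf(M)^2=\det(M),\qquad \pf(J+M)=\sum_{I\subset\{1,\dots,n\}}\pf(M_I).
\end{equation}
Here $J$ is block diagonal with blocks $\big(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big)$, the matrix $M_I$ consists of the blocks indexed by $I\times I$, and $\pf(M_\emptyset)=1$. The second identity (see \cite[Proposition~7]{BS}) follows by expanding $\pf(J+M)$ over perfect matchings. Each factor taken from $J$ belongs to a pair $\{2i-1,2i\}$, which crosses no other pair and so does not affect the sign.

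From now on, the constants $c>0$ and those implicit in $O(\cdot)$ depend only on $A$. The next lemma contains all that we need to know about the size of the kernel.

\begin{lemma}\label{l:kernel}
Let $A$ be admissible. Uniformly in $z,w\in B$, we have $S(z,\bar w)=O(e^{-cN})$ and
\begin{equation*}
|S(z,w)|=\frac1\pi\, e^{-|z-w|^2/2}\bigg(1+O\Big(\frac{1+|z-w|^2}{N}\Big)\bigg)+O(e^{-cN}).
\end{equation*}
\end{lemma}

Let $\|K(z,w)\|$ be the sum of the moduli of the four entries of $K(z,w)$. For $z,w\in B$ we have $|z-w|^2\le4N$, so the lemma gives $\|K(z,w)\|=O(e^{-|z-w|^2/2}+e^{-cN})$. As $|B|\le\pi N$, there is a constant $L>1$, independent of $N$, such that
\begin{equation}\label{rowbound}
\sup_{z\in B}\int_B\|K(z,w)\|\,dw<L.
\end{equation}

The length of the boundary enters through a known formula for the area of a symmetric difference; see \cite{Gal} for its general form. We identify $\C$ with $\R^2$ when writing dot products.

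\begin{lemma}\label{l:perimeter}
Let $A$ be a bounded Lipschitz domain with outer unit normal $\nu$, and let $v\in\R^2$. Then for all $\eps>0$,
\begin{equation*}
\frac{|A\triangle(A+\eps v)|}{\eps}\le\int_{\partial A}|v\cdot\nu|\,d\ell,
\end{equation*}
and the left side converges to the right side as $\eps\to0$.
\end{lemma}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

\subsection{Variance Calculation}
As in \cite{GLX}, the variance reduces to the integral of a Gaussian.

\begin{lemma}\label{l:variance}
If $A$ is an admissible Lipschitz domain, then $N^{-1/2}\var[Y_N]\to\ell(\partial A)/(2\pi^{3/2})$.
\end{lemma}

\begin{proof}
By \eqref{factorial} and \eqref{rho12},
\begin{equation*}
\var[Y_N]=\int_BS(z,z)\,dz+\int_{B^2}\big(|S(z,\bar w)|^2-|S(z,w)|^2\big)\,dz\,dw .
\end{equation*}
We insert Lemma~\ref{l:kernel}, noting that $S(z,z)\ge0$. The error terms contribute $O(1)$, because $|B|=O(N)$ and $(1+|v|^2)e^{-|v|^2}$ is integrable. Substituting $v=z-w$ and using $\int_\C e^{-|v|^2}dv=\pi$, we get
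\begin{align}
\var[Y_N]&=\frac1{\pi^2}\int_\C e^{-|v|^2}\big(|B|-|B\cap(B+v)|\big)\,dv+O(1)\notag\\
&=\frac N{2\pi^2}\int_\C e^{-|v|^2}\,\big|A\triangle(A+N^{-1/2}v)\big|\,dv+O(1).\label{varformula}
\end{align}
Lemma~\ref{l:perimeter} and dominated convergence now give
\begin{equation*}
\lim_{N\to\infty}\frac{\var[Y_N]}{N^{1/2}}=\frac1{2\pi^2}\int_{\partial A}\int_\C e^{-|v|^2}|v\cdot\nu|\,dv\,d\ell .
\end{equation*}
By rotation invariance, the inner integral equals $\int_\R|x|e^{-x^2}dx\int_\R e^{-y^2}dy=\sqrt\pi$.
\end{proof}

\subsection{Zeros of the Generating Function}
By \eqref{factorial} and the binomial theorem,
\begin{equation}\label{genfun}
P(t):=\E\big[(1+t)^{Y_N}\big]=1+\sum_{k=1}^N\frac{t^k}{k!}\int_{B^k}\rho_k\,dz_1\cdots dz_k .
\end{equation}
This is the Fredholm Pfaffian $\pf(J+tK)$ of Rains \cite{Rai}, and the next lemma reflects the fact that a small perturbation of $J$ is invertible. Finite matrices suffice for the proof.

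\begin{lemma}\label{l:zeros}
Let $A$ be admissible, and let $L$ be as in \eqref{rowbound}. For every $N\ge2$, the polynomial $P$ has no zeros in the disk $|t|<1/L$.
\end{lemma}

\begin{proof}
Fix $N$. Choose $z_1,z_2,\ldots\in B$ such that the measures $m_n=\frac{|B|}n\sum_{i=1}^n\delta_{z_i}$ converge weakly to Lebesgue measure on $B$; almost every sequence of independent uniform points will do. Let
\begin{equation*}
M_n=\frac{|B|}n\big(K(z_i,z_j)\big)_{i,j=1}^n .
\end{equation*}
The function $\rho_k$ is symmetric, and it vanishes if $k>N$ or if two of its arguments coincide. Hence \eqref{pfcorr} and \eqref{minors} give
\begin{equation*}
P_n(t):=\pf(J+tM_n)=1+\sum_{k=1}^N\frac{t^k}{k!}\int_{B^k}\rho_k\,dm_n^{\otimes k}.
\end{equation*}
The kernel $K$ is bounded and uniformly continuous on $B^2$. Therefore the coefficients of $P_n$ converge to those of \eqref{genfun}, and $\int\|K(z,w)\|\,dm_n(w)\to\int_B\|K(z,w)\|\,dw$ uniformly in $z\in B$. By \eqref{rowbound}, for large $n$ the moduli of the entries in each row of $M_n$ sum to at most $L$, so that
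\begin{equation*}
\|(J+tM_n)x\|_\infty\ge(1-L|t|)\,\|x\|_\infty\qquad\text{for all }x\in\C^{2n}.
\end{equation*}
Thus $P_n(t)^2=\det(J+tM_n)\neq0$ when $|t|<1/L$. Since $P(0)=1$, Hurwitz's theorem shows that $P$ has no zeros in this disk either.
\end{proof}

\subsection{Higher Cumulants}
A zero-free disk bounds each cumulant by a multiple of $N$. This disposes of the cumulants of order at least five, and positivity takes care of the third and fourth. Random matrices play no role in this step.

\begin{lemma}\label{l:clt}
Let $Y_N$ be any random variables with values in $\{0,\dots,N\}$ and standard deviations $\sigma_N$. Suppose that $\sigma_N/N^{1/5}\to\infty$, and that for some $L>0$ and all large $N$, we have $\E[(1+t)^{Y_N}]\ne0$ whenever $|t|<1/L$. Then $Z_N=(Y_N-\E[Y_N])/\sigma_N$ converges in distribution to $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
We may factor $\E[(1+t)^{Y_N}]=\prod_{j=1}^N(1+\mu_jt)$ with complex numbers $|\mu_j|\le L$. Choose $\eta>0$ such that $|e^s-1|\le1/(2L)$ for $|s|\le\eta$. On this disk, the function
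\begin{equation*}
F(s)=\sum_{j=1}^N\log\big(1+\mu_j(e^s-1)\big),
\end{equation*}
defined with the principal logarithm, is analytic and satisfies $|F|\le N$. Moreover, $F(0)=0$ and $e^{F(s)}=\E[e^{sY_N}]$. Its Taylor coefficients are therefore $\kappa_k/k!$, where $\kappa_k\in\R$ is the $k$-th cumulant of $Y_N$, and Cauchy's estimate gives $|\kappa_k|/k!\le N\eta^{-k}$.

Fix $s\in\C$. For large $N$, the terms of degree at least five in $F(s/\sigma_N)$ have total modulus at most $2N(|s|/\eta\sigma_N)^5$, which tends to zero. Hence
\begin{equation}\label{quartic}
\E[e^{sZ_N}]=\exp\Big(\frac{s^2}2+a_Ns^3+b_Ns^4+o(1)\Big),
\end{equation}
where $a_N$ and $b_N$ are real and do not depend on $s$.

Now fix $x>0$. We have $\E[e^{\pm xZ_N}]\ge1$ by Jensen's inequality, while $|\E[e^{\iu xZ_N}]|\le1$. By \eqref{quartic}, these inequalities imply
\begin{equation*}
|a_N|x^3-\frac{x^2}2-o(1)\le b_Nx^4\le\frac{x^2}2+o(1).
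\end{equation*}
It follows that $\limsup|a_N|\le1/x$ and $\limsup|b_N|\le1/(2x^2)$. Since $x$ is arbitrary, $a_N$ and $b_N$ tend to zero. Then \eqref{quartic} gives $\E[e^{\iu xZ_N}]\to e^{-x^2/2}$ for all real $x$, and L\'evy's continuity theorem applies.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:variance}, the standard deviation $\sigma_N$ of $Y_N$ is of order $N^{1/4}$. Together with Lemma~\ref{l:zeros}, this verifies the hypotheses of Lemma~\ref{l:clt}, so $X_A/\sigma_N$ converges in distribution to $\mathcal N(0,1)$. The theorem follows because $\sigma_N^2/N^{1/2}\to\ell(\partial A)/(2\pi^{3/2})$.
\end{proof}

\begin{remark}\label{r:rough}
Let $A$ be any Borel set of positive area whose closure lies in $\mathbb D^+$. The proofs of Lemma~\ref{l:kernel}, of \eqref{varformula}, and of Lemma~\ref{l:zeros} apply unchanged. The function $g(h)=|A\triangle(A+h)|$ is subadditive and equals $2|A|$ for $|h|\ge2$. For $0<|h|\le1$, taking $m=\lceil2/|h|\rceil$ gives $g(h)\ge g(mh)/m\ge\frac23|A||h|$. So \eqref{varformula} yields $\sigma_N^2\ge c\sqrt N$ for large $N$, and $X_A/\sigma_N$ converges to $\mathcal N(0,1)$ by Lemma~\ref{l:clt}.

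One also obtains a rate by quoting \cite[Theorem~1.2]{MS2} in place of Lemma~\ref{l:clt}. That theorem concerns a variable in $\{0,\dots,N\}$ with standard deviation $\sigma$ whose probability generating function has no zeros at distance less than $\delta\in(0,1)$ from $1$. It bounds the Kolmogorov distance between the standardized variable and $\mathcal N(0,1)$ by an absolute constant times $\log N/(\delta\sigma)$. For $X_A/\sigma_N$, this bound is $O(N^{-1/4}\log N)$.
\end{remark}

\section{Technical Estimates}\label{s:technical}

\begin{proof}[Proof of Lemma~\ref{l:kernel}]
Set $d=\inf_A\Im z>0$ and $r=\sup_A|z|^2<1$. Let $z,w\in B$, and let $v$ be either $w$ or $\bar w$. Since $\Im z\ge d\sqrt N$, the standard asymptotic $\erfc(x)=(\sqrt\pi x)^{-1}e^{-x^2}(1+O(x^{-2}))$ gives
\begin{equation*}
|\omega(z)|^2=|\omega(\bar z)|^2=\frac{e^{-|z|^2}}{\sqrt{2\pi}\,\Im z}\big(1+O(N^{-1})\big),
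\end{equation*}
and likewise for $w$. Next, $x=|zv|$ is at most $rN$ and at most $(|z|^2+|v|^2)/2$. As $re^{1-r}<1$,
\begin{equation*}
e^{-(|z|^2+|v|^2)/2}\sum_{j\ge N-1}\frac{x^j}{j!}\le e^{-x}\,r^{N-1}e^{x/r}\le r^{-1}\big(re^{1-r}\big)^N=O(e^{-cN}).
\end{equation*}
This bounds the cost of replacing the sum in $S(z,v)$ by $e^{z\bar v}$. Since $e^{-(|z|^2+|v|^2)/2}|e^{z\bar v}|=e^{-|z-v|^2/2}$, we obtain
\begin{equation*}
|S(z,v)|=\frac{1+O(N^{-1})}\pi\,q\,\Big(e^{-|z-v|^2/2}+O(e^{-cN})\Big),
\qquad
q=\frac{|z-\bar v|}{2\sqrt{\Im z\,\Im w}}\le\frac1d .
\end{equation*}
If $v=\bar w$, then $|z-v|\ge2d\sqrt N$, which proves the first claim. If $v=w$, then
\begin{equation*}
q^2=1+\frac{|z-w|^2}{4\,\Im z\,\Im w},
\end{equation*}
so $q=1+O(|z-w|^2/N)$, which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:perimeter}]
Let $\varphi\colon\R^2\to[-1,1]$ be smooth and compactly supported. By the fundamental theorem of calculus and the divergence theorem for Lipschitz domains,
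\begin{align*}
\frac1\eps\int(\one_{A+\eps v}-\one_A)\,\varphi\,dz
&=\int_0^1\!\int_Av\cdot\nabla\varphi(z+\theta\eps v)\,dz\,d\theta\\
&=\int_0^1\!\int_{\partial A}\varphi(z+\theta\eps v)\,v\cdot\nu(z)\,d\ell(z)\,d\theta .
\end{align*}
Recall that the total variation of a finite signed measure is the supremum of its integrals against such $\varphi$. The last expression is at most $\int_{\partial A}|v\cdot\nu|\,d\ell$, so taking the supremum over $\varphi$ proves the inequality. If we instead fix $\varphi$ and let $\eps\to0$, we find
\begin{equation*}
\liminf_{\eps\to0}\frac{|A\triangle(A+\eps v)|}\eps\ge\int_{\partial A}\varphi\;v\cdot\nu\,d\ell .
\end{equation*}
Taking the supremum over $\varphi$ now proves the convergence.
\end{proof}

\end{document}
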